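# SADDLE POINTS OF SYMMETRIC MULTIOBJECTIVE FRACTIONAL PROGRAMS OVER CONES CONTAINING THE ORTHANT

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask when the game behind a symmetric pair of multiobjective fractional programs has a saddle point with respect to an ordering cone $K\supseteq\mathbb R^k_+$. For convex-concave data on compact convex sets, with the vector of denominators ranging in a convex cone $W$, weak saddle points always exist if and only if some $\lambda\ne0$ satisfies $(\lambda_iw_i)_i\in K^*$ for all $w\in W$. This is also the exact condition for weak duality of the first order pair. We give the corresponding criterion for an individual bilinear denominator of square or sufficiently large format, and the best Geoffrion constant that can be guaranteed when the denominators differ by a bounded factor. For all fixed rational polyhedral $K$ and $W$ violating the condition, deciding whether a bilinear instance has a weak saddle point is complete for the existential theory of the reals. In particular, so is deciding the minimax equality for a sum of two bilinear ratios.

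**Keywords:** Symmetric Duality, Fractional Programs, Cone Saddle Points, Ratio Games, Existential Theory of the Reals.

**MSC:** 90C29, 90C32, 90C46, 90C47, 68Q17.

## 1. INTRODUCTION

A pair of symmetric dual programs describes a two-person game. The primal belongs to the minimizing player, the dual to the maximizing player, and a common solution is a saddle point. For one ratio of bilinear forms with positive denominator, such a point always exists by a theorem of von Neumann [21]. With several ratios, the matter depends on how they are compared.

Symmetric duality for nonlinear programs goes back to Dantzig et al. [6]. Chandra et al. carried it over to a single ratio [3] and connected fractional duality with ratio games [4]. Weir [22] treated several ratios under the Pareto order. Kaur and Sharma [10] ordered the ratios by a closed convex cone $K\supseteq\mathbb R^k_+$, and allowed support functions and higher order terms. Their weak duality theorem has a hypothesis linking $K$ with coordinatewise multiplication by positive vectors. Their strong duality theorem starts from an efficient solution that satisfies several regularity conditions. Neither says when the underlying game has a solution.

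For vector payoffs, Shapley [18] obtained equilibria of matrix games by weighting the criteria. Nieuwenhuis [15] and Tanaka [20], among others, studied cone saddle points, with sufficient conditions of convexity or generalized quasiconvexity type. Such conditions do not settle the fractional case, since a weighted sum of ratios need not be quasiconvex. Shafer and Sonnenschein [17] proved existence when no strategy is a mixture of strategies preferred to it. Crawford [5] showed that players who dislike mixing may have no equilibrium, and Röpke et al. [16] gave existence results and counterexamples for nonlinear utilities of vector payoffs.

On the computational side, Matsui [12] proved that optimizing a sum of two linear ratios is NP-hard. Fiat and Papadimitriou [8] and Mavronicolas and Monien [13] proved NP-hardness of equilibrium existence for certain risk-sensitive players. Berthelsen and Hansen [2] showed that several questions about three-player zero-sum games are complete for $\exists\mathbb R$, the class of problems reducible to the solvability of real polynomial systems.

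The model of [10] suggests a question that does not appear to have been considered: *for which cones and which denominators does a saddle point exist, whatever the numerators?* We keep the assumption $K\supseteq\mathbb R^k_+$ and work with compact strategy sets and no higher order terms. Theorem 8 shows that the only obstruction is a cone version of Simpson's paradox [19]. It follows that weak saddle points exist throughout a convex class of denominators exactly when one multiplier gives weak duality throughout that class. Theorem 11 treats a single bilinear denominator that is square or has at least $k^2$ rows and columns. Theorem 16 shows that, for rational polyhedral classes, existence of weak saddle points is either automatic or $\exists\mathbb R$-complete to decide. The second case occurs already with two players and two ratios. The sufficiency proofs use standard fixed point theorems; the main contributions are the converses and the dichotomy.

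## 2. PRELIMINARIES AND DEFINITIONS

Products, quotients, exponentials, logarithms and inequalities of vectors in $\mathbb R^k$ are taken coordinatewise, while $\lambda^Td$ is the inner product. We write $\mathbf 1=(1,\dots,1)$, $\mathbb R^k_{++}$ for the open orthant, $\|\cdot\|$ for the maximum norm, and $\Sigma_n$ for the standard simplex with vertices $e_1,\dots,e_n$.

Throughout, $K$ is a closed convex cone with $\mathbb R^k_+\subseteq K\ne\mathbb R^k$, and $K^*$ is its dual cone. It is pointed only where we say so. The set $W\subseteq\mathbb R^k_{++}$ is nonempty and closed under addition and positive scaling.

**Definition 1.** *A domination cone is a nonempty set $D\subseteq\mathbb R^k\setminus\{0\}$, closed under positive scaling, such that $D+\mathbb R^k_+\subseteq D$ and either $D$ is open or $D\cup\{0\}$ is closed.*

The letter $D$ always denotes a domination cone. It contains $\mathbb R^k_{++}$, since a positive vector exceeds a small multiple of any $d\in D$.

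**Definition 2.** *A ratio game consists of nonempty compact convex sets $X,Y$ in Euclidean spaces and continuous maps $f:X\times Y\to\mathbb R^k$, $g:X\times Y\to\mathbb R^k_{++}$. Its payoff is $R=f/g$. We require $f_i-tg_i$ to be convex in $x$ and concave in $y$ for every value $t$ of $R_i$. It is a $W$-game if $g$ takes values in $W$. It is an $m\times n$ matrix game if $X=\Sigma_m$, $Y=\Sigma_n$ and $f,g$ are bilinear.*

The convexity requirement holds, for instance, if $f_i\ge0$ is convex-concave and $g_i$ is concave-convex. Differentiability is not needed, so support functions may be included. On simplices, a map that is affine in each variable is bilinear.

**Definition 3.** *The gains at $(x,y)$ are the vectors $R(x,y)-R(u,y)$, $u\in X$, and $R(x,v)-R(x,y)$, $v\in Y$. The pair $(x,y)$ is a $D$-saddle point if no gain lies in $D$.*

**Special Cases.**

1. For $D=\operatorname{int}K$, each strategy is weakly efficient against the other. We speak of a *weak $K$-saddle point*.
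2. For $K$ pointed and $D=K\setminus\{0\}$, each strategy is efficient against the other. We speak of a *$K$-saddle point*.
3. For $M>0$ and $D=G_M:=\{d:\max_id_i+M\min_id_i>0\}$, each strategy is properly efficient against the other in the sense of Geoffrion [9], with trade-off constant $M$.

**Definition 4.** *Let $\emptyset\ne V\subseteq\mathbb R^k_{++}$. A reversal of length $h$ in $V$ consists of $w^1,\dots,w^h\in V$ and $c^1,\dots,c^h\in\mathbb R^k$ with*
$$c^j/w^j\in D\quad(j=1,\dots,h),\qquad c^1+\dots+c^h=0. \tag{1}$$
*A multiplier for $V$ is a vector $\lambda$ with $\lambda^T(wd)>0$ for all $w\in V$ and $d\in D$.*

In a reversal, every one of the $h$ ratio vectors dominates $0$, but the pooled ratio $\sum c^j/\sum w^j$ equals $0$. Clearly $h\ge2$.

For $D=\operatorname{int}K$, a multiplier is a vector $\lambda\neq0$ with $\lambda w\in K^*$ for all $w\in V$. For $D=K\setminus\{0\}$, the condition is $\lambda w\in\operatorname{int}K^*$. A multiplier for $V$ is nonnegative and is also a multiplier for all positive combinations of elements of $V$.

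**Lemma 5.** *(i) If $V$ has a reversal, it has one of length at most $k$.*

*(ii) If $V$ has a multiplier, it has no reversal. The converse holds if $D$ is open or $V$ is compact.*

*Proof.* The set $C=\{wd:w\in V,\ d\in D\}$ is closed under positive scaling, and $C+\mathbb R^k_+\subseteq C$. A reversal exists exactly when $0\in\operatorname{conv}C$.

(i) Given (1), take the largest $t\ge0$ with $-t\mathbf 1\in\operatorname{conv}\{c^j\}$. This point lies in a face of dimension at most $k-1$, so it is a convex combination of at most $k$ of the $c^j$. The same combination of the vectors $c^j+t\mathbf 1\in C$ is zero.

(ii) A multiplier is positive on $\operatorname{conv}C$, which gives the first assertion. Now suppose $0\notin\operatorname{conv}C$. If $D$ is open, separate $0$ from the open convex set $\operatorname{conv}C$. If $D\cup\{0\}$ is closed and $V$ is compact, separate $0$ strictly from the compact set $\operatorname{conv}\{wd:w\in V,\ d\in D,\ \|d\|=1\}$. □

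We use the following published results.

**(F1)** (Fan [7].) Let $Z$ be nonempty, compact and convex. Let $\varphi:Z\times Z\to\mathbb R$ be continuous, concave in its second argument and zero on the diagonal. Then some $\bar z$ satisfies $\varphi(\bar z,z)\le0$ for all $z\in Z$.

**(F2)** (Shafer and Sonnenschein [17].) Let $X,Y$ be nonempty compact convex sets in Euclidean spaces. Let the correspondences $P(x,y)\subseteq X$ and $Q(x,y)\subseteq Y$ have relatively open graphs, with $x\notin\operatorname{conv}P(x,y)$ and $y\notin\operatorname{conv}Q(x,y)$ everywhere. Then both sets are empty at some point.

**(F3)** (Abrahamsen et al. [1].) It is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $a=1$, $a+b=c$, $ab=1$ has a solution with all variables in $[1/2,2]$.

**(F4)** (Mnëv [14]; see [11].) It is $\exists\mathbb R$-complete to decide whether there are points in the plane with a prescribed nonzero orientation for every triple.

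## 3. SYMMETRIC PROGRAMS

For a ratio game and a fixed $\lambda\in\mathbb R^k$, consider the following programs.

**Primal (FP)**
$$D\text{-Min}\ \ R(x,y)$$
subject to $(x,y)\in X\times Y$ and
$$\lambda^T[f(x,v)-R(x,y)\,g(x,v)]\le0\quad\text{for all }v\in Y. \tag{2}$$

**Dual (FD)**
$$D\text{-Max}\ \ R(u,v)$$
subject to $(u,v)\in X\times Y$ and
$$\lambda^T[f(x,v)-R(u,v)\,g(x,v)]\ge0\quad\text{for all }x\in X. \tag{3}$$

*Weak duality* means that $l'-l\notin D$ for every feasible value $l$ of (FP) and every feasible value $l'$ of (FD).

**Special Cases.**

1. In a matrix game, (2) reads $-\sum_i\lambda_i(\nabla_yf_i-R_i\nabla_yg_i)\in\mathbb R^n_+$, and this vector is automatically orthogonal to $y$. The dual is similar. We obtain the programs (MFNSP) and (MFNSD) of [10] with orthants as constraint cones, zero support and higher order terms, and variables restricted to simplices. Here $\lambda$ is fixed and is not confined in advance to $\operatorname{int}K^*$.
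2. For a matrix game with $k=1$ and $\lambda=1$, we obtain the two problems of von Neumann's ratio game [21].

## 4. DUALITY AND EXISTENCE RESULTS

**Theorem 6 (Weak Duality Theorem).** *Weak duality holds in every $W$-game if and only if $\lambda$ is a multiplier for $W$.*

*Proof.* Let $(x,y)$ and $(u,v)$ be feasible for (FP) and (FD), with values $l$ and $l'$. Subtracting (3) from (2) gives $\lambda^T[g(x,v)(l'-l)]\le0$. If $\lambda$ is a multiplier, then $l'-l\notin D$.

Conversely, suppose $\lambda^T(wd)\le0$ with $w\in W$ and $d\in D$. Let $X=[0,1]$, let $Y$ be a point, and put $f=x\,wd$ and $g=w$. Then $x=0$ is primal feasible with value $0$. Also $u=1$ is dual feasible with value $d$, because $(x-1)\lambda^T(wd)\ge0$ on $X$. Hence weak duality fails. □

**Theorem 7 (Strong Duality Theorem).** *If $\lambda$ is a multiplier for $g(X\times Y)$, then (FP) and (FD) have a common feasible point. Every such point is efficient for both programs and is a $D$-saddle point.*

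*Proof.* Define
$$\varphi((u,y),(x,v))=\lambda^T[f(u,v)-R(u,y)g(u,v)]-\lambda^T[f(x,y)-R(u,y)g(x,y)].$$
Since $\lambda\ge0$, this function satisfies the assumptions of (F1). Let $(\bar x,\bar y)$ be the point obtained. Taking $x=\bar x$ shows that it satisfies (2), and taking $v=\bar y$ shows that it satisfies (3).

Any common feasible point $(\bar x,\bar y)$ is efficient for both programs by weak duality. With $l=R(\bar x,\bar y)$, its constraints say that
$$\lambda^T[g(\bar x,v)(R(\bar x,v)-l)]\le0,\qquad \lambda^T[g(x,\bar y)(l-R(x,\bar y))]\le0$$
for all $v$ and $x$. So no gain lies in $D$. □

A saddle point need not come from a multiplier. Nevertheless, for a whole class of denominators, multipliers account for every case in which existence is guaranteed.

**Theorem 8 (Saddle Point Criterion).** *The following are equivalent.*

*(a) Every $W$-game has a $D$-saddle point.*

*(b) Every matrix $W$-game with at most $k$ rows and at most $k$ columns has a $D$-saddle point.*

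*(c) $W$ has no reversal.*

*(d) Every nonempty compact subset of $W$ has a multiplier.*

*If $D$ is open, or $W$ is generated by a compact set, they are also equivalent to:*

*(e) One vector $\lambda$ gives weak duality in all $W$-games.*

*Proof.* Lemma 5 gives (c)⇒(d), Theorem 7 gives (d)⇒(a), and (a)⇒(b) is trivial. The assertion about (e) follows from Lemma 5 and Theorem 6. It remains to prove (b)⇒(c).

Suppose that $W$ has a reversal (1), and take its length $h$ to be at most $k$. Choose $T>h\max_j\|c^j\|$. Define a matrix $W$-game $\Gamma^0$ on $\Sigma_h\times\Sigma_h$ by
$$f^0(\xi,\eta)=-\sum_j\xi_jc^j+T\Big(\xi^T\eta-\frac1h\Big)\mathbf 1,\qquad g^0(\xi)=\sum_j\xi_jw^j,\qquad R^0=f^0/g^0. \tag{4}$$
As in Crawford's example [5], the row player will be forced to mix although a pure strategy is better.

Let $\bar\xi$ be the barycentre of $\Sigma_h$, and note that $f^0(\bar\xi,\cdot)=0$. If $\xi_p$ is a largest coordinate of $\xi$, then $\sum c^j=0$ gives
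$$f^0(\xi,e_p)=\sum_j(\xi_p-\xi_j)\Big(c^j+\frac Th\mathbf 1\Big). \tag{5}$$
This vector is strictly positive unless $\xi=\bar\xi$.

Suppose $(\xi,\eta)$ is a $D$-saddle point. Then $\xi^T\eta=\xi_p$, since otherwise the column player has a strictly positive gain by moving to $e_p$. Hence $R^0(\xi,\eta)=R^0(\xi,e_p)\ge0$. Choose $q$ with $\eta_q\le1/h$. Then $R^0(e_q,\eta)\le-c^q/w^q$, so the row player's gain from moving to $e_q$ is at least $c^q/w^q$. This gain lies in $D$, a contradiction. □

**Example 9.** Let $K=\{d\in\mathbb R^2:2d_1+d_2\ge0,\ d_1+2d_2\ge0\}$. The vectors $w^1=(3,1)$, $w^2=(1,3)$ and $c^1=-c^2=(-1,1)$ form a reversal for $\operatorname{int}K$. With $T=4$, the game (4) has $R_i=x^TA_iy/x^TB_iy$, where
$$A_1=\begin{pmatrix}3&-1\\-3&1\end{pmatrix},\quad B_1=\begin{pmatrix}3&3\\1&1\end{pmatrix},\quad A_2=\begin{pmatrix}1&-3\\-1&3\end{pmatrix},\quad B_2=\begin{pmatrix}1&1\\3&3\end{pmatrix}.$$
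It has no weak $K$-saddle point. Replacing $A_i$ by $A_i+3B_i$ makes the numerators nonnegative and changes no gain.

We now fix one bilinear denominator $g$. Its *slices* are the sets $g(\Sigma_m,y)$, $y\in\Sigma_n$, and $g(x,\Sigma_n)$, $x\in\Sigma_m$.

**Lemma 10.** *Let $D$ be open. If an $m\times n$ matrix game has no $D$-saddle point, then some slice has a reversal of length at most $\max(m,n)$.*

*Proof.* Let $P(x,y)$ and $Q(x,y)$ be the sets of deviations of the two players whose gains lie in $D$. Their graphs are open. By (F2), at some point either $x\in\operatorname{conv}P(x,y)$ or $y\in\operatorname{conv}Q(x,y)$.

In the first case, Carathéodory's theorem gives a convex combination $x=\sum t_jx^j$ with at most $m$ terms, $t_j>0$ and $x^j\in P(x,y)$. Put
$$w^j=g(x^j,y),\qquad c^j=t_j[R(x,y)w^j-f(x^j,y)].$$
Then $c^j/w^j\in D$, and $\sum c^j=0$ by bilinearity. The second case is symmetric. □

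**Theorem 11 (Criterion for a Fixed Denominator).** *Let $D=\operatorname{int}K$ and let $g:\Sigma_m\times\Sigma_n\to\mathbb R^k_{++}$ be bilinear. Assume that $m=n$ or $\min(m,n)\ge k^2$. Then $f/g$ has a weak $K$-saddle point for every bilinear $f$ if and only if every slice of $g$ has a multiplier.*

*Proof.* Sufficiency follows from Lemmas 5 and 10. For necessity, suppose that some slice has no multiplier. After exchanging the players and negating numerators if needed, it is $g(\Sigma_m,y^*)$.

*The case $m=n$.* The finite set $\{g(e_j,y^*)\}$ has no multiplier, so it has a reversal. Since $D$ is convex, terms with equal denominators can be added, and the length becomes at most $n$. By splitting terms we make it exactly $n$. Thus
$$c^j/g(x^j,y^*)\in D,\qquad \sum_{j=1}^nc^j=0$$
for some $x^1,\dots,x^n\in\Sigma_n$. As $D$ is open, a small perturbation makes the $x^j$ linearly independent and $y^*$ strictly positive. Then $x^*=\frac1n\sum x^j$ is strictly positive as well.

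Let $F$ be the linear map with $F(x^j)=-c^j$, so that $F(x^*)=0$. Put
$$\psi(x,y)=(x-x^*)^T(y-y^*),\qquad R_t(x,y)=\frac{F(x)+t\psi(x,y)\mathbf 1}{g(x,y)}.$$
Suppose that $R_t$ has a weak $K$-saddle point $(x_t,y_t)$ for every positive integer $t$.

The maps $F$, $g$ and $1/g$ are bounded. Hence $R_t$ is bounded along any sequence on which $t\psi$ is bounded, and all its coordinates tend to $\pm\infty$ when $t\psi\to\pm\infty$. No gain at $(x_t,y_t)$ is strictly positive. The deviations to $x^*$ and to $y^*$, where $\psi=0$, therefore show that $t\psi(x_t,y_t)$ is bounded. Arbitrary deviations then show that $t\max_y\psi(x_t,y)$ is bounded above and $t\min_x\psi(x,y_t)$ is bounded below.

Since $x^*$ and $y^*$ are strictly positive, there is $r>0$ with
$$\max_y\psi(x,y)\ge r\|x-x^*\|,\qquad\min_x\psi(x,y)\le-r\|y-y^*\|.$$
Thus $x_t-x^*$ and $y_t-y^*$ are $O(1/t)$. It follows that $t\psi(x_t,y_t)\to0$ and $R_t(x_t,y_t)\to0$.

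Because $\sum_j\psi(x^j,y_t)=0$, some $j$ has $\psi(x^j,y_t)\le0$. The gain from moving to this $x^j$ is at least
$$R_t(x_t,y_t)+c^j/g(x^j,y_t)=c^j/g(x^j,y^*)+o(1).$$
For large $t$ it lies in $D$, a contradiction.

*The case $\min(m,n)\ge k^2$.* Take a reversal of length $h\le k$ with denominators $g(x^j,y^*)$. Positive scaling of denominators does not affect (1). By Carathéodory's theorem for cones in $\mathbb R^k$, we may assume that each $x^j$ uses at most $k$ rows. The same theorem in $\mathbb R^{hk}$, applied to $(g(x^j,y^*))_j$, lets us assume that $y^*$ uses at most $k^2$ columns. So some $k^2\times k^2$ subarray has a slice without a multiplier. The first case gives a numerator on this subarray with no weak $K$-saddle point.

Restore the remaining rows and columns one at a time. Give a new row the constant numerator $L\mathbf 1$, with $L$ so large that its ratios exceed all payoffs of the game built so far. A strategy using this row has a strictly positive gain, obtained by dropping the row, or by moving to any old row if it was used alone. A saddle point of the enlarged game would therefore be a saddle point of the previous game. New columns are treated in the same way with numerator $-L\mathbf 1$. □

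The multiplier in Theorem 11 may vary with the slice. For the cone of Example 9 and $g=((x_1+4x_2)(y_1+4y_2),\,1)$, every slice has a multiplier, although the whole range of $g$ has none.

For $\Delta\ge1$, put $W_\Delta=\{w\in\mathbb R^k_{++}:w_i\le\Delta w_j\text{ for all }i,j\}$. A single decision maker can always attain the Geoffrion constant $k-1$ by minimizing $\sum R_i$, whatever the denominators [9]. In a game, the spread of the denominators matters.

**Corollary 12 (Sharp Trade-off Constant).** *Let $k,n\ge2$. Every $n\times n$ matrix $W_\Delta$-game has a $G_M$-saddle point if and only if*
$$M\ge(\min(n,k)-1)\,\Delta .$$
*Every $W_\Delta$-game has one if and only if $M\ge(k-1)\Delta$.*

*Proof.* Consider a reversal of length $h$, and let $a>0$ be the largest coordinate occurring in the $c^j$. If $d=c^j/w^j$ has largest coordinate $d_p$, then $d_p>0$ and $d_i>-d_p/M$ for all $i$. Therefore
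$$c^j_i>-w^j_id_p/M\ge-\Delta c^j_p/M\ge-\Delta a/M.$$
Summing over $j$ in a coordinate where $a$ occurs gives $M<(h-1)\Delta$. Sufficiency now follows from Lemmas 5 and 10 and Theorem 8.

Conversely, let $h=\min(n,k)$ and $M<(h-1)\Delta$. For $j\le h$, let $w^j$ have $1$ in position $j$ and $\Delta$ elsewhere. Let $c^j$ have $h-1$ in position $j$, $-1$ in the other positions up to $h$, and $0$ beyond. This is a reversal. The game (4), with rows and columns repeated if $h<n$, has no $G_M$-saddle point. Taking $n=k$ gives necessity in the second assertion. □

**Corollary 13 (Unrestricted Denominators).** *Every ratio game has a weak $K$-saddle point if and only if $K\subseteq\{d:d_i\ge0\}$ for some $i$. For pointed $K$, every ratio game has a $K$-saddle point if and only if, after renumbering the coordinates, the first nonzero coordinate of every $d\in K\setminus\{0\}$ is positive.*

*Proof.* We apply Theorem 8 with $W=\mathbb R^k_{++}$. Having a positive $i$-th coordinate, or a positive first nonzero coordinate, is preserved by addition and by multiplication with positive vectors. So the stated conditions exclude reversals.

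Conversely, assume that there is no reversal, and let $I$ be a nonempty set of indices. We claim that some $i\in I$ satisfies $d_i\ge0$ for all $d\in D$ supported in $I$. Otherwise, for each $i\in I$ there is a vector $c^i=w^id^i$, with $w^i\in W$ and $d^i\in D$ supported in $I$, whose $i$-th coordinate is $-1$ and whose other coordinates are at most $1/k$. The sum of these vectors is nonpositive. Subtracting this sum from one of them produces a reversal, which proves the claim.

For $D=\operatorname{int}K$, use the claim once with $I=\{1,\dots,k\}$. For $D=K\setminus\{0\}$, use it repeatedly, each time deleting the index found. □

## 5. COMPLEXITY RESULTS

In this section, reversals and multipliers refer to $D=\operatorname{int}K$. We show that any one reversal suffices to encode systems of quadratic inequalities.

**Lemma 14.** *Suppose that $W$ has a reversal, and let $E=\operatorname{span}W$. Then there are a reversal of length $h\le k$ with all $w^j$ in the relative interior $\operatorname{ri}W$, a vector $w'\in E$ and a point $\kappa\in\partial K$ such that*
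$$\kappa w'/w\in\operatorname{int}K,\qquad\text{where }w=\tfrac1h\textstyle\sum_jw^j. \tag{6}$$
*If $K$ is rational polyhedral and $E$ is a rational subspace, all these data may be taken rational.*

*Proof.* By Lemma 5 and openness of $D$, there is a reversal of length $h\le k$ with $w^j\in\operatorname{ri}W$. Let $\bar w$ be the mean of the $w^j$. A small common translation of the $w^j$ within $E$ preserves these properties. So the mean can be moved to any point of a small open ball $U$ of $E$ around $\bar w$.

We claim that the cones $wK$, $w\in U$, are not all equal. The set $H=\{t\in\mathbb R^k:\exp(t)K=K\}$ is a closed subgroup of $\mathbb R^k$, so its identity component $H_0$ is a linear subspace. If the claim fails, then $\log(w/\bar w)\in H_0$ for all $w\in U$. By real analyticity, this holds on the whole convex set $E\cap\mathbb R^k_{++}$. Then $w^jK=\bar wK$ for every $j$, and all the $c^j$ lie in $\operatorname{int}(\bar wK)$. Their sum cannot be zero. This proves the claim.

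Choose $w,w'\in U$ such that $K'=(w/w')K$ is not contained in $K$. The interior of $K'$ contains a point outside $K$, and it contains $\mathbf 1\in\operatorname{int}K$. The segment between them meets $\partial K$ at a point $\kappa\in\operatorname{int}K'$. Translating the $w^j$ to have mean $w$ gives (6).

All the requirements are open conditions on $(c^j)$ with zero sum, on $w^j,w'\in E$, and on $\kappa\in\partial K$. Under the last hypothesis, rational points are dense in each of these sets. □

The next construction attaches a game without equilibrium to the given instance, a device also used in [8, 13]. The additional difficulty is to impose nonlinear constraints exactly, against all mixtures, while staying inside the prescribed $W$. This is done by (10) and (11).

**Theorem 15 (Universality Theorem).** *Suppose that $W$ has a reversal. Let $\alpha_i,\beta_i,\gamma_i$, $i=1,\dots,N$, be affine functions on $\mathbb R^s$. There is a matrix $W$-game, with at most $s+k-1$ rows and $k(N+1)+1$ columns, whose set of weak $K$-saddle points is affinely isomorphic to*
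$$S=\{z\in\Sigma_s:\alpha_i(z)\beta_i(z)\le\gamma_i(z),\ i=1,\dots,N\}.$$
*If $K$ is pointed, its $K$-saddle points correspond to the points of $S$ at which all $N$ inequalities are strict.*

*Proof.* Take the data of Lemma 14 and the corresponding game $\Gamma^0$ of (4).

*Constants.* For $\delta>0$, consider the points of $\Gamma^0$ at which some gain lies in $\delta\mathbf 1+\operatorname{int}K$. These sets are open, they increase as $\delta$ decreases, and they cover $\Sigma_h\times\Sigma_h$. By compactness, we can fix a $\delta$ for which every point has such a gain.

Next fix $\varepsilon_0\in(0,1]$ so small that, for all real $\rho,\sigma,\tau\in[-\varepsilon_0,\varepsilon_0]$,
$$w^j-\tau w'\in W\quad(j=1,\dots,h),\qquad \nu(\tau):=\frac{\kappa w'}{w-\tau w'}\in\operatorname{int}K, \tag{7}$$
$$\left\|\frac{f^0(\xi,\eta)+\kappa(\rho w-\sigma w')}{g^0(\xi)-\tau w'}-R^0(\xi,\eta)\right\|\le\frac\delta2\quad\text{for all }\xi,\eta\in\Sigma_h. \tag{8}$$
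These choices depend only on $K$ and $W$.

*The game.* For a row strategy $x\in\Sigma_{s+h-1}$, put
$$\xi=(x_1+\dots+x_s,\,x_{s+1},\dots,x_{s+h-1})\in\Sigma_h,\qquad z=h(x_1,\dots,x_s).$$
The map $x\mapsto z$ is an affine bijection from $\{x:\xi=\bar\xi\}$ onto $\Sigma_s$.

Regard $\alpha_i,\beta_i,\gamma_i$ as affine functions of $x$. After multiplying them by $\theta,\theta,\theta^2$, respectively, for a small $\theta>0$, we may assume that their absolute values are at most $1/2$. Put $\alpha_0=\beta_0=\gamma_0=0$ and $\varepsilon=\varepsilon_0/(N+1)$. For $i=0,\dots,N$, define the affine functions
$$\rho_i=\varepsilon(i+\alpha_i),\qquad\tau_i=\varepsilon(i+\beta_i),\qquad\sigma_i=\varepsilon^2(i^2+i\alpha_i+i\beta_i+\gamma_i).$$
Their absolute values are at most $\varepsilon_0$. At every $x$, both $(\rho_i)$ and $(\tau_i)$ are nondecreasing sequences starting at $0$. Moreover,
$$\rho_i\tau_i-\sigma_i=\varepsilon^2(\alpha_i\beta_i-\gamma_i). \tag{9}$$

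There is one column $*$, and one column $(i,j)$ for each $0\le i\le N$ and $1\le j\le h$:

| Column | Numerator | Denominator |
|---|---|---|
| $*$ | $0$ | $g^0(\xi)$ |
| $(i,j)$ | $f^0(\xi,e_j)+\kappa(\rho_iw-\sigma_iw')$ | $g^0(\xi)-\tau_iw'$ |

All these expressions are affine in $x$. By (7), they define a matrix $W$-game.

*Step 1: at a weak saddle point, only the column $*$ is used.* Suppose $y$ puts total weight $t>0$ on the other columns. Condition on these columns. Let $\eta$ be the resulting distribution of $j$, and let $\rho,\sigma,\tau$ be the resulting averages of $\rho_i,\sigma_i,\tau_i$. Then
$$\frac1tR(x,y)=\frac{f^0(\xi,\eta)+\kappa(\rho w-\sigma w')}{g^0(\xi)-t\tau w'},$$
which is within $\delta/2$ of $R^0(\xi,\eta)$ by (8).

In $\Gamma^0$, one player has a gain $d\in\delta\mathbf 1+\operatorname{int}K$ at $(\xi,\eta)$. That player can make the same change of $\xi$ or $\eta$ in the new game, leaving $t$ unchanged. The resulting gain is at least $t(d-\delta\mathbf 1)$, so it lies in $\operatorname{int}K$.

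*Step 2: at a weak saddle point, $\xi=\bar\xi$.* At $(x,*)$, all gains of the row player are zero, and the gains of the column player are the vectors $R(x,y)$. If $\xi\ne\bar\xi$, then by (5) some column $(0,p)$ gives a strictly positive gain.

*Step 3: the remaining condition is $z\in S$.* Let $\xi=\bar\xi$, so that $f^0=0$ and $g^0=w$. Given $y$, let $\pi_i$ be its weight on the columns with first index $i$, counting $*$ under $i=0$. Let $\rho,\sigma,\tau$ be the $\pi$-averages of $\rho_i,\sigma_i,\tau_i$. Then
$$R(x,y)=\frac{\kappa(\rho w-\sigma w')}{w-\tau w'}=\rho\kappa+(\rho\tau-\sigma)\,\nu(\tau). \tag{10}$$
Here $\rho\kappa\in\partial K$ because $\rho\ge0$, and $\nu(\tau)\in\operatorname{int}K$. Since $K+\operatorname{int}K\subseteq\operatorname{int}K$, the vector $R(x,y)$ lies in $\operatorname{int}K$, on $\partial K$, or outside $K$, according as $\rho\tau-\sigma$ is positive, zero or negative.

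The sequences $(\rho_i)$ and $(\tau_i)$ are ordered alike. Chebyshev's sum inequality and (9) therefore give
$$\rho\tau-\sigma\le\sum_i\pi_i(\rho_i\tau_i-\sigma_i)=\varepsilon^2\sum_i\pi_i(\alpha_i\beta_i-\gamma_i), \tag{11}$$
with equality for pure columns. Hence $(x,*)$ is a weak $K$-saddle point exactly when $z\in S$.

Finally, let $K$ be pointed and $z\in S$. If all inequalities are strict, then each $y$ either has $\pi_0=1$ and gives $R=0$, or gives $R\notin K$ by (11). If the $i$-th inequality is an equality, the column $(i,1)$ gives the gain $\rho_i\kappa$. This lies in $K\setminus\{0\}$, since $\rho_i>0$ and $\kappa\ne0$ by (6). As every $K$-saddle point is a weak one, the last assertion follows. □

**Theorem 16 (Dichotomy Theorem).** *Fix a rational polyhedral cone $K$ with $\mathbb R^k_+\subseteq K\neq\mathbb R^k$. Fix a nonempty $W$ that is the intersection of $\mathbb R^k_{++}$ with a rational polyhedral cone.*

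*(i) If some $\lambda\ne0$ satisfies $\lambda w\in K^*$ for all $w\in W$, then every $W$-game has a weak $K$-saddle point.*

*(ii) Otherwise, it is $\exists\mathbb R$-complete to decide whether a rational matrix $W$-game has a weak $K$-saddle point. If $K$ is pointed, the same holds for $K$-saddle points.*

*Proof.* Part (i) is Theorem 7. We prove (ii).

*Membership.* By Carathéodory's theorem for cones in $\mathbb R^{2k}$, every payoff reached by a deviation is reached by one that uses at most $2k$ pure strategies. Consider the statement that no mixture of $2k$ given numerator-denominator pairs yields a gain in $\operatorname{int}K$ from a given payoff $l$. For each player, this is a first order formula depending only on $K$, so its quantifiers can be eliminated once and for all.

Impose the resulting formulas for the $m^{2k}+n^{2k}$ tuples of rows and of columns, together with $x\in\Sigma_m$, $y\in\Sigma_n$ and $f(x,y)=l\,g(x,y)$. Quantifying over $x,y,l$ gives an existential sentence of polynomial length. The same argument applies to $K\setminus\{0\}$.

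*Hardness.* By Lemma 5, $W$ has a reversal. Its span is rational, so the data of Lemma 14 and the constants $T$ and $\varepsilon_0$ can be fixed rational numbers. For rational $\alpha_i,\beta_i,\gamma_i$, the game of Theorem 15 is then computable in polynomial time.

Given a system as in (F3) with variables $a_1,\dots,a_r$, put $s=r+1$ and $a_i=2rz_i$. Every point of $[1/2,2]^r$ arises from some $z\in\Sigma_s$. Each range condition has the form $\alpha\beta\le\gamma$ with affine $\alpha,\beta,\gamma$, and each equation is a pair of such inequalities. So the system is solvable exactly when the game has a weak $K$-saddle point.

For $K$-saddle points we use (F4). Each orientation condition has the form $\alpha\beta<\alpha'\beta'$, where the factors are differences of coordinates. Replace it by
$$\alpha\beta<t-t',\qquad(-\alpha')\beta'<t'-t,$$
with new nonnegative variables $t,t'$. Any realization can be translated and shrunk so that all variables can be taken nonnegative with sum at most $1$. After adding a slack variable, the last assertion of Theorem 15 applies. □

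**Corollary 17 (Two Ratios).** *Fix a rational $\Delta>1$. Given rational matrices $A_1,A_2$ and positive rational matrices $B_1,B_2$ with $\Delta^{-1}B_1\le B_2\le\Delta B_1$ entrywise, put*
$$\Psi(x,y)=\frac{x^TA_1y}{x^TB_1y}+\frac{x^TA_2y}{x^TB_2y},\qquad x\in\Sigma_m,\ y\in\Sigma_n.$$
*It is $\exists\mathbb R$-complete to decide whether $\min_x\max_y\Psi=\max_y\min_x\Psi$. For $\Delta=1$, the equality always holds.*

*Proof.* Take $K=\{d\in\mathbb R^2:d_1+d_2\ge0\}$ and $W=W_\Delta$. The weak $K$-saddle points are the ordinary saddle points of $\Psi$, which exist exactly when the minimax equality holds. Since $\operatorname{int}K=G_1$, Corollary 12 shows that existence is guaranteed for $\Delta=1$, which is von Neumann's case, and for no $\Delta>1$. Hence Theorem 16(ii) applies to every rational $\Delta>1$. □
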